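\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{When the eggs do not fit in one basket: robust packing and a refinement of H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey, Sahi and Wang showed that when output is a product of non-negative increasing functions of risky deliveries, each supplier should ship everything in one basket, whatever the functions and the risks. We ask when a robustly optimal packing still exists if each supplier must fill a given fleet of smaller baskets, and all commodities enter production through the same function. For two suppliers with baskets of sizes $a\le b$, and at least $2\lcm(a,b)$ commodities, it exists if and only if Euclid's algorithm on $(b,a)$ stops within two divisions. We give the classification for any number of suppliers and for fleets of mixed sizes, assuming that each supplier's total capacity in each of his sizes is a multiple of, and at least twice, the least common multiple of all the sizes.

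The optimal packings come from a refinement of H\"older's inequality which depends on the fractional parts of sums of exponents. Its proof uses Gomory's cut from integer programming.

\bigskip

\textbf{Keywords:} concentrating risk, robust optimality, H\"older inequality, Gomory cut, graph homomorphism, Nash equilibrium.

\textbf{MSC2020:} 60E15, 26D15, 05C35, 91A10. \quad \textbf{JEL:} C61, C72, D81.

\section*{Introduction}

\begin{quotation}
{\small ``Two unequal numbers being set out, and the less being continually subtracted in turn from the greater \dots'' --- Euclid (Elements, VII.1)}
\end{quotation}

Dubey, Sahi and Wang \cite{DSW} study an entrepreneur who buys several commodities from several suppliers. Each supplier divides his goods into shipments, which may be lost, and output is a product of increasing functions of the deliveries. They prove that merging two shipments of a supplier never lowers expected output. One basket per supplier is therefore \emph{robustly optimal}: the entrepreneur can order it without knowing the production function or the probabilities of loss.

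Baskets, however, have a size. Suppose that one supplier ships in threes and another in fours. Merging is now impossible, and the only decision left is how the contents of their baskets should overlap. Is there still a packing that is best for every production function and all probabilities? We assume that the baskets must be filled and that the commodities enter production symmetrically. Sections \ref{symmetry} and \ref{spare} show what happens without these assumptions.

The answer is yes for threes and fours, and no for threes and fives once there are thirty commodities. More generally, let the basket sizes of $n$ suppliers be $d_1\le\dots\le d_n$, and let $r$ be the least positive residue of $d_n$ modulo $d_{n-1}$. Suppose there are at least $2\lcm(d_1,\dots,d_n)$ commodities. Proposition \ref{many} says that a robustly optimal packing exists if and only if
\begin{equation}\label{criterion}
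d_1\mid d_2\mid\cdots\mid d_{n-2}\mid r\mid d_{n-1}.
\end{equation}
Proposition \ref{mixed} extends the classification to fleets of mixed sizes, under a corresponding assumption on the capacity in each size. Proposition \ref{game} shows that the same condition decides whether some packing is a Nash equilibrium among the suppliers for all payoffs.

When every size divides the next, the baskets can be nested. Their optimality is then a consequence of H\"older's inequality for mixed norms \cite{BP}, or of Finner's inequality \cite{Finner} if the sizes are equal, and we claim no novelty for this case. When the baskets cannot be nested, these bounds are in general not attained. Our key mathematical result, Theorem \ref{main}, is a smaller bound, and it is attained in all the remaining cases of (\ref{criterion}).

The closest earlier work is on graph homomorphisms. For two suppliers a packing is a bipartite multigraph with prescribed degrees, and expected output is a weighted count of homomorphisms. Among \emph{simple} biregular bipartite graphs, complete bipartite graphs maximize every such count, suitably normalized, whatever the degrees. This line of work runs from Kahn \cite{Kahn} through Galvin and Tetali \cite{GT} to Sah, Sawhney, Stoner and Zhao \cite{SSSZ}. We find that when multiple edges are allowed, the existence of a universal maximizer depends on the arithmetic of the degrees. The maximizers are made of trees built by Euclid's algorithm. Such trees appear for a different purpose in \cite{BK}; see also \cite{Loukaki} on extremal arrays with uniform margins, and \cite{Sidorenko} on comparing homomorphism counts of trees.

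\section{Example 1: Two suppliers}

We use the model of \cite[Section 4]{DSW}. There is a set $H$ of $n\ge2$ suppliers, each of whom supplies every commodity in a set $K$ of size $m$. Supplier $h$ owns a \emph{fleet} of baskets, whose sizes are positive integers adding up to $m$. The fleet is \emph{uniform} if these sizes are all equal. A \emph{packing} is a tuple $\bP=(P^h)_{h\in H}$, where $P^h$ is a partition of $K$ whose block sizes are those of the fleet of $h$. We identify a basket with its contents.

Baskets arrive independently, those of $h$ with probability $p_h$. If $S_k$ is the set of suppliers from whom commodity $k$ arrives, then the expected output is
\[
\Phi(\bP)=\E\prod\nolimits_{k\in K}F(S_k),
\]
where $F$ is a non-negative increasing function on subsets of $H$. For instance, $F(S)=(\sum_{h\in S}x_h)^\alpha$ gives a symmetric Cobb-Douglas technology. We also regard $F$ as a function of the indicator vector $\xi=(\xi_h)\in\{0,1\}^H$. A packing is \emph{robustly optimal} if it maximizes $\Phi$ for every such $F$ and all $(p_h)$.

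Suppose that $m=12$, and that supplier 1 ships in threes while supplier 2 ships the baskets $\{1,2,3,4\}$, $\{5,6,7,8\}$, $\{9,10,11,12\}$.

\bigskip
\emph{How should supplier 1 pack? Does he need to know $F$, $p_1$ and $p_2$?}
\bigskip

A natural way to concentrate risk is for him also to pack the commodities in numerical order. But let $p_1=p_2=1/2$ and $F=\max(\xi_1,\xi_2)$, so that $\Phi$ is the probability that every commodity arrives from somebody. Numerical order gives $34/128$, whereas
\[
\{1,2,3\},\quad\{5,6,7\},\quad\{9,10,11\},\quad\{4,8,12\}
\]
gives $35/128$. We will see that this second packing is robustly optimal.

For uniform fleets of sizes $a\le b$, write
\begin{equation}\label{division}
b=qa+r,\qquad 0<r\le a,
\end{equation}
with $q$ an integer. If $r\mid a$ we define the \emph{Euclidean packing} as follows. Divide $K$ into \emph{lots} of $ab/r=\lcm(a,b)$ commodities, each consisting of $a/r$ baskets of supplier 2. Inside each of these baskets supplier 1 packs $q$ baskets of his own, which leaves $r$ commodities over. The leftovers of a lot exactly fill one more of his baskets.

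\begin{proposition}\label{two}
Let two suppliers have uniform fleets of sizes $a\le b$, and let $m\ge2\lcm(a,b)$. A robustly optimal packing exists if and only if $r\mid a$. In that case the Euclidean packing is the only one, up to relabeling of the commodities.
\end{proposition}

\begin{proof}
See Section \ref{sec:two}.
\end{proof}

\section{Example 2: Many suppliers}

Now let $n$ suppliers have uniform fleets of sizes $d_1\le\dots\le d_n$. Define $r$ by (\ref{division}) with $a=d_{n-1}$ and $b=d_n$.

\bigskip
\emph{If every pair of suppliers has a robustly optimal packing, does the whole group?}
\bigskip

It need not. Only the two largest sizes may fail to divide one another.

\begin{proposition}\label{many}
Let the fleets be uniform and let $m\ge2\lcm(d_1,\dots,d_n)$. A robustly optimal packing exists if and only if (\ref{criterion}) holds.
\end{proposition}

\begin{proof}
See Section \ref{sec:many}.
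\end{proof}

Thus the sizes $(2,4,6)$ admit a robustly optimal packing, while $(2,2,3)$, $(2,3,3)$ and $(2,3,6)$ do not.

To describe the packing, call a non-empty intersection of baskets of two given suppliers a \emph{cell}. Suppliers $n-1$ and $n$ use the Euclidean packing, whose cells have size $a$ or $r$. Supplier $n-2$ divides each cell into baskets, supplier $n-3$ divides each of those, and so on.

\section{Example 3: Mixed fleets}

Finally we let a supplier own baskets of several sizes. Let $L$ be the least common multiple of all the sizes in all the fleets. We call the fleets \emph{ample} if, for each supplier and each size that he owns, his baskets of that size have total capacity in $\{2L,3L,4L,\dots\}$. Any fleets become ample after $2L$-fold replication.

\bigskip
\emph{Which ample fleets admit a robustly optimal packing?}
\bigskip

\begin{definition}
The fleets are \emph{compatible} if the suppliers can be numbered so that $1,\dots,n-1$ have uniform fleets of sizes $d_1\mid\cdots\mid d_{n-1}=a$, and each basket size $b$ of supplier $n$ satisfies at least one of the following:
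\begin{enumerate}
\item[(A)] the numbers $b,d_1,\dots,d_{n-1}$ are totally ordered by divisibility;
\item[(B)] $b>a$ and $d_{n-2}\mid r\mid a$, where $r$ is given by (\ref{division}) and $d_0=1$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{mixed}
Ample fleets admit a robustly optimal packing if and only if they are compatible.
\end{proposition}

\begin{proof}
See Section \ref{sec:mixed}.
\end{proof}

\section{A game-theoretic generalization}

Following \cite[Section 5]{DSW}, let each supplier $h$ choose $P^h$ for himself, subject now to his fleet. His payoff is $\E\prod_kF^h(S_k)$, where $F^h$ is non-negative and increasing.

We call a packing \emph{robustly stable} if, for every $F$ and all $(p_h)$, no single supplier can increase $\Phi$ by repacking. Equivalently, it is a Nash equilibrium whenever the players have a common payoff. This appears to ask much less than robust optimality, but for ample fleets it can be achieved in exactly the same cases.

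\begin{proposition}\label{game}
Let the fleets be ample. If they are compatible, then one packing maximizes the payoffs of all players simultaneously, for all $(F^h)$ and $(p_h)$. If they are not compatible, then no packing is robustly stable.
\end{proposition}

\begin{proof}
See Section \ref{sec:game}.
\end{proof}

\section{Proofs}

We begin with the inequality behind the positive results. All measure spaces are finite sets with positive weights, and $0^0=1$.

Let $(s_{ij})_{i\in I,j\in J}$ be a non-negative real matrix whose rows sum to $1$ and whose columns have positive sums. Write
\[
\sum\nolimits_i s_{ij}=q_j+\rho_j,\qquad q_j\in\{0,1,2,\dots\},\quad 0<\rho_j\le1.
\]
Given spaces $(X,\mu)$ and $(Y_j,\nu_j)$, and functions $W_j\ge0$ on $X\times Y_j$, put
\[
\kappa_j(y)=\int W_j(x,y)\,d\mu(x),\qquad
w_j(x)=\int W_j(x,y)^{\rho_j}\kappa_j(y)^{q_j}\,d\nu_j(y).
\]
All norms below are taken with respect to $\mu$.

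\begin{theorem}\label{main}
With this notation,
\begin{equation}\label{ineq}
\int\prod_{i,j}W_j(x_i,y_j)^{s_{ij}}\prod_i d\mu(x_i)\prod_j d\nu_j(y_j)\ \le\ \prod_j\|w_j\|_{1/\rho_j}.
\end{equation}
\end{theorem}

For comparison, H\"older's inequality in each $x_i$ gives the bound $\prod_j\int\kappa_j^{q_j+\rho_j}d\nu_j$. By Minkowski's inequality,
\[
\|w_j\|_{1/\rho_j}\le\int\kappa_j^{q_j+\rho_j}\,d\nu_j .
\]
For $\rho_j<1$ and $W_j>0$ this is strict unless the functions $W_j(\cdot,y)$ are all proportional.

We first treat a single column, and drop the index $j$. A \emph{density} is a positive function on $X$ with integral $1$.

\begin{lemma}\label{column}
Suppose that $W(\cdot,y)$ is a density for every $y$. Let $s_1,\dots,s_l\in(0,1]$ have sum $q+\rho$, and let $\gamma_1,\dots,\gamma_l$ be densities. Then
\[
\int\prod_{i=1}^l\left(\int W(x,y)^{s_i}\gamma_i(x)^{1-s_i}d\mu(x)\right)d\nu(y)\le\|w\|_{1/\rho}.
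\]
\end{lemma}

\begin{proof}
Fix $y$ and put $A_i(s)=\int W(x,y)^s\gamma_i(x)^{1-s}d\mu(x)$. By H\"older's inequality $\log A_i$ is convex on $[0,1]$, as is familiar from the theory of R\'enyi divergence \cite{EH}. It vanishes at both ends, so $A_i\le1$. This settles the case $\rho=1$, in which $\|w\|_1=\nu(Y)$.

Let $\rho<1$. Convexity on $[0,\rho]$ and on $[\rho,1]$ gives
\[
A_i(s)\le A_i(\rho)^{g(s)},\qquad g(s)=\min\left\{\frac s\rho,\frac{1-s}{1-\rho}\right\}.
\]
We now use the inequality $\sum_i g(s_i)\ge1$, which is Gomory's mixed integer cut \cite{Gomory}. To verify it, put
\[
u=\sum\nolimits_{s_i\le\rho}s_i,\qquad v=\sum\nolimits_{s_i>\rho}(1-s_i).
\]
Then $u-v\equiv\rho \pmod 1$, so either $u\ge\rho$ or $v\ge1-\rho$. Hence $\sum_i g(s_i)=u/\rho+v/(1-\rho)\ge1$.

We may therefore choose $0\le\beta_i\le g(s_i)$ with $\sum_i\beta_i=1$, independently of $y$. Since $A_i(\rho)\le1$,
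\[
\prod\nolimits_i A_i(s_i)\le\prod\nolimits_i A_i(\rho)^{\beta_i}\le\sum\nolimits_i\beta_iA_i(\rho).
\]
The integral of $A_i(\rho)$ over $y$ is $\int w\gamma_i^{1-\rho}d\mu$, which is at most $\|w\|_{1/\rho}$ by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By continuity we may assume that $W_j>0$. Replacing $W_j$ by $W_j/\kappa_j$ and $\nu_j$ by $\kappa_j^{q_j+\rho_j}\nu_j$ changes neither side, so we may also assume that $\kappa_j=1$.

The left side of (\ref{ineq}) is a positive combination of exponentials of linear forms in $(s_{ij})$, and hence is convex in the matrix. The right side depends on the matrix only through its column sums. So it is enough to treat an extreme point of the polytope of non-negative matrices with the given row and column sums. Join row $i$ to column $j$ when $s_{ij}>0$. At an extreme point this graph is a forest, since along a cycle we could alternately add and subtract a small number of either sign.

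Root each tree of the forest at a row. For a vertex $v$, multiply the factors of (\ref{ineq}) on all edges below $v$, and integrate out the variables strictly below $v$. This gives a positive function $M_v$ of the variable at $v$. Let $D_v$ be the product of $\|w_j\|_{1/\rho_j}$ over the columns $j$ at or below $v$. For a row $i$, let $s_i$ be the entry on the edge to its parent, with $s_i=0$ at a root. We claim that
\begin{equation}\label{claim}
M_i\le D_i\,\gamma_i^{1-s_i}\quad\text{for some density }\gamma_i.
\end{equation}

If $i$ has no children, then $s_i=1$ and $M_i=D_i=1$. Otherwise $M_i=\prod_jN_j$, where $j$ runs over the children of $i$ and
\[
N_j(x)=\int W_j(x,y)^{s_{ij}}\prod_{i'\text{ child of }j}\left(\int W_j(x',y)^{s_{i'}}M_{i'}(x')\,d\mu(x')\right)d\nu_j(y).
\]
By induction and Lemma \ref{column}, we have $\int N_j\gamma^{1-s_{ij}}d\mu\le D_j$ for every density $\gamma$. Taking $\gamma$ proportional to $N_j^{1/s_{ij}}$ gives $\|N_j\|_{1/s_{ij}}\le D_j$. The entries $s_{ij}$ for the children $j$ add up to $1-s_i$, so H\"older's inequality gives $\|M_i\|_{1/(1-s_i)}\le D_i$. This proves (\ref{claim}), with $\gamma_i$ proportional to $M_i^{1/(1-s_i)}$.

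At a root, (\ref{claim}) gives $\int M_i\,d\mu\le D_i$. Multiplying over the trees proves the theorem.
\end{proof}

For the negative results we need a large supply of production functions. A \emph{test} consists of a function $V\ge0$ on $\{0,1\}^H$, not necessarily increasing, together with a probability $p_h\in(0,1)$ and a real \emph{threshold} $c_h$ for each supplier. In the test, a basket of $h$ is surely lost if its size is below $c_h$, surely arrives if its size is above $c_h$, and arrives with independent probability $p_h$ if its size equals $c_h$. The \emph{score} of a packing is $Z(\bP)=\E\prod_kV(S_k)$.

\begin{lemma}\label{test}
If $\bP$ is robustly stable, then no single supplier can increase the score in any test by repacking.
\end{lemma}

\begin{proof}
By continuity we may assume that $V>0$. Then $F(S)=\theta^{|S|}V(S)$ is increasing for large $\theta$. Put $t_h=p_h/(1-p_h)$, and compute $\Phi$ for this $F$ when the odds of arrival for supplier $h$ are $t_h\theta^{-c_h}$. The arrival of a basket of size $d$ contributes a factor $\theta^d$ to the output. So, up to a positive factor that does not depend on the packing, $\Phi$ is the expectation of $\prod_kV(S_k)$ when such a basket has odds $t_h\theta^{d-c_h}$. Now let $\theta\to\infty$.
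\end{proof}

Unless stated otherwise, we take $p_h=1/2$, and the threshold of a uniform supplier is his basket size.

We will often make one uniform supplier \emph{unreliable}, by letting his odds $t$ tend to $0$. Let $Z_0$ be the conditional score given that none of his baskets arrives, and $Z_B$ the conditional score given that only his basket $B$ arrives. Then $Z$ is proportional to $Z_0+t\sum_BZ_B+O(t^2)$. Consequently, at a robustly stable packing,
\begin{equation}\label{first}
\text{no repacking by one supplier preserves $Z_0$ and increases $\textstyle\sum_BZ_B$.}
\end{equation}

A robustly optimal packing is robustly stable. In each of the next three proofs we derive the necessary condition from robust stability alone.

\subsection{Proof of Proposition \ref{two}}\label{sec:two}

Let $A_i$ and $B_j$ be the baskets of suppliers 1 and 2. Put $s_{ij}=|A_i\cap B_j|/a$ and $W_j=F^a$, and let $\mu$ and $\nu_j$ be the laws of their arrival indicators. The left side of (\ref{ineq}) is then $\Phi(\bP)$. Every column has $q_j=q$, $\rho_j=r/a$, and the same function
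\[
w(x)=\E_y\left[F(x,y)^r\left(\E_{x'}F(x',y)^a\right)^q\right].
\]
Thus every packing satisfies
\begin{equation}\label{value}
\Phi(\bP)\le\left(\E\,w^{a/r}\right)^{mr/(ab)}.
\end{equation}
Suppose that $r\mid a$. In a Euclidean lot, condition on the state $x$ of the basket of leftovers. The $a/r$ baskets of supplier 2 then contribute independent factors, each with mean $w(x)$. So the lot contributes $\E\,w^{a/r}$, and equality holds in (\ref{value}).

Necessity and uniqueness follow from the next lemma, in which other suppliers may be present.

\begin{lemma}\label{pair}
Let $\bP$ be robustly stable. Suppose that suppliers 1 and 2 have uniform fleets of sizes $a\le b$, and that $m\ge2\lcm(a,b)$. Then $r\mid a$ and $(P^1,P^2)$ is Euclidean.
\end{lemma}

\begin{proof}
We use two tests, with supplier 2 unreliable in both.

First let $V$ be the indicator of $\xi_1\le\xi_2$. Then $Z_0=2^{-m/a}$ and $Z_B=2^{i(B)}Z_0$, where $i(B)$ is the number of baskets of 1 contained in $B$. Supplier 1 can achieve the maximum $i(B)=\lfloor b/a\rfloor$ for all $B$ at once, so by (\ref{first}) he does. If $r=a$ we are finished. Otherwise $q\ge1$, and each of the $M=m/b$ baskets of 2 contains $q$ baskets of 1 and $r$ leftovers. The leftovers fill the remaining $Mr/a$ baskets of 1.

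Next let $V=1-\xi_1\xi_2$. Then $Z_0=1$ and $Z_B=(1-p_1)^{e(B)}$, where $e(B)$ is the number of baskets of 1 that meet $B$. In every packing $e(B)\ge q+1$, and we call $B$ \emph{tight} if equality holds. Taking $p_1$ close to $1$ in (\ref{first}), we see that $P^1$ maximizes the number of tight baskets.

In $\bP$, a basket is tight exactly when its leftovers lie in a single basket of 1. If $r\mid a$, then supplier 1 can make every basket tight. So he does, and the packing is Euclidean.

Suppose instead that $a=ur+r'$ with $u\ge1$ an integer and $0<r'<r$. A basket of 1 holds the complete leftovers of at most $u$ baskets of 2. So the number of tight baskets in $\bP$ is at most
\[
T=u\,\frac{Mr}{a}=M-\frac{Mr'}{a}\le M-2,
\]
where we used $M\ge2a/\gcd(a,b)$ and $r'\ge\gcd(a,b)$.

Supplier 1 can do better. He puts only $q-1$ baskets inside one basket $B_0$ of supplier 2, and $q$ inside each of the others. He then has $Mr/a+1$ baskets left, with room for $T+u$ complete sets of leftovers. He packs in this way the leftovers of $T+1\le M-1$ baskets other than $B_0$, and fills the remaining space arbitrarily. There are now at least $T+1$ tight baskets, a contradiction.
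\end{proof}

We record a property of the Euclidean packing for later use. Its baskets and cells are the vertices and edges of a forest. Say that a cell \emph{disagrees} if exactly one of its two baskets arrives. Then
\begin{equation}\label{forest}
\text{for $p_1=p_2=1/2$, the cells disagree independently with probability $1/2$.}
\end{equation}
When $r<a$, we call the cells of size $a$ \emph{large} and those of size $r$ \emph{small}.

\subsection{Proof of Proposition \ref{many}}\label{sec:many}

\begin{proof}[Sufficiency]
Suppose that each commodity $k$ contributes a factor $G_k\ge0$ which depends only on the states of the baskets containing $k$. Let $\E_B$ denote expectation over the state of a basket $B$. H\"older's inequality gives
\begin{equation}\label{average}
\E_B\prod_{k\in B}G_k\le\prod_{k\in B}\left(\E_BG_k^{|B|}\right)^{1/|B|}.
\end{equation}
To \emph{average out} $B$ is to replace each $G_k$, $k\in B$, by the corresponding factor on the right. This cannot decrease $\E\prod_kG_k$. It leaves that expectation unchanged if the $G_k$, $k\in B$, are all the same random variable.

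Start from $G_k=F(S_k)$, and average out the baskets of suppliers $1,\dots,n-2$ in that order. Each factor becomes $G(\xi_{n-1},\xi_n)$, for one function $G$ that does not depend on the packing. So $\Phi(\bP)$ is at most the right side of (\ref{value}), with $G$ in place of $F$.

In the packing described after Proposition \ref{many}, each basket that is averaged out lies inside a single basket of every later supplier. Hence every use of (\ref{average}) is an equality. So is (\ref{value}), because the last two suppliers use the Euclidean packing.
\end{proof}

\begin{proof}[Necessity]
Let $\bP$ be robustly stable. Take any three suppliers, and call them $1,2,3$ so that their sizes are $a\le b\le c$. We show that $a\mid b$ and $a\mid c$. It follows that each of $d_1,\dots,d_{n-2}$ divides all later sizes. Together with Lemma \ref{pair} for the two largest sizes, this gives (\ref{criterion}).

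\medskip
\emph{Step 1: $a\mid b$.} Suppose not. By Lemma \ref{pair}, $(P^1,P^2)$ is Euclidean, with cells of sizes $r$ and $a\ge2r$. Every basket of 2 contains a small cell and a large cell. By the same lemma, every basket of 3 contains $\lfloor c/b\rfloor\ge1$ baskets of 2.

Make supplier 3 unreliable, and for $0<\delta<1$ take
\[
V=\begin{cases}1&\text{if }\xi_1=\xi_2,\\ \delta(1-\xi_3)&\text{if }\xi_1\ne\xi_2.\end{cases}
\]
By (\ref{forest}), $Z_0$ is the product of $(1+\delta^{|e|})/2$ over the cells $e$, so it does not depend on $P^3$. If a basket $C$ of supplier 3 meets $\sigma_C$ small cells and $\ell_C$ large cells, then
\begin{align*}
Z_C/Z_0&=(1+\delta^r)^{-\sigma_C}(1+\delta^a)^{-\ell_C}\\
&=1-\sigma_C\delta^r+\binom{\sigma_C+1}{2}\delta^{2r}-\ell_C\delta^a+O(\delta^{3r}).
\end{align*}

Choose $C_0$ with $\sigma=\sigma_{C_0}$ maximal. There are two small cells $e_1,e_2$, each contained in a basket of 3 other than $C_0$. This is clear if supplier 3 has at least three baskets. Otherwise $m=2c$, and the hypothesis on $m$ gives $c\ge\lcm(a,b)\ge2b$, so his other basket contains two baskets of 2.

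Let supplier 3 exchange $e_1\cup e_2$ with $2r$ commodities from a large cell contained in $C_0$. Then $\sum_C\sigma_C$ is unchanged, and $\sum_C\ell_C$ increases by at most $2$. The sum $\sum_C\binom{\sigma_C+1}2$ increases by at least $(\sigma+1)+(\sigma+2)-2\sigma=3$. Since $\delta^a\le\delta^{2r}$, the sum $\sum_CZ_C/Z_0$ increases by at least $\delta^{2r}-O(\delta^{3r})$. For small $\delta$ this contradicts (\ref{first}).

\medskip
\emph{Step 2: $a\mid c$.} Suppose not. Keep supplier 3 unreliable, and let $V$ be the indicator of $\xi_3=\max(\xi_1,\xi_2)$. Then $Z_0=2^{-m/a-m/b}$ for every packing. Also $Z_C>0$ if and only if $C$ is a union, not necessarily disjoint, of baskets of 1 and 2.

By Step 1 and Lemma \ref{pair}, each basket of 2 is a union of baskets of 1. So every such union has size divisible by $a$, and $Z_C=0$ for all $C$. On the other hand, by Lemma \ref{pair} the baskets of 1 inside a given $C$ leave fewer than $a$ of its commodities uncovered. Since $a\le b\le c$, supplier 2 can repack so that one of his baskets lies in $C$ and covers these. Then $Z_C>0$, contradicting (\ref{first}).
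\end{proof}

\subsection{Proof of Proposition \ref{mixed}}\label{sec:mixed}

\begin{proof}[Sufficiency]
Take any packing. Average out all baskets of suppliers $1,\dots,n-2$, and also those baskets of supplier $n$ whose size is less than $d_{n-2}$. Do this in increasing order of size, breaking ties by the supplier's number. If the basket of supplier $n$ containing $k$ has size $b$, then the factor of $k$ becomes $G_b(\xi_{n-1},\xi_n)$. The function $G_b$ does not depend on the packing, and for $b<d_{n-2}$ it ignores its second argument.

Apply Theorem \ref{main} to the baskets $A_i$ of supplier $n-1$ and $B_j$ of supplier $n$, with $s_{ij}=|A_i\cap B_j|/a$ and $W_j=G_{|B_j|}^{\,a}$. We obtain an upper bound for $\Phi$ that does not depend on the packing.

To attain it, let $K_b$ be the union of the baskets of size $b$ of supplier $n$. Since $L$ divides $|K_b|$, we can pack each $K_b$ separately. In case (A), nest all the baskets in order of size. In case (B), use the packing described after Proposition \ref{many}.

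Each basket that is averaged out then lies in one $K_b$, and inside every basket that meets it and has not yet been averaged out. So (\ref{average}) is always an equality. On each $K_b$ the last two suppliers form Euclidean lots, where for $b\mid a$ we read $q=0$ and $r=b$. The computation after (\ref{value}) shows that (\ref{ineq}) is an equality too.
\end{proof}

\begin{proof}[Necessity]
Let $\bP$ be robustly stable. If all fleets are uniform, then Section \ref{sec:many} applies. So suppose that the fleet of some supplier $u$ is not uniform. Give him a non-integer threshold between two of his sizes. In a test he then delivers a fixed set $U$, with $\emptyset\ne U\ne K$. By repacking he can turn $U$ into any set of the same size.

\medskip
\emph{Step 1: all other fleets are uniform.} Otherwise some $h\ne u$ can likewise be made to deliver a fixed set $U'$, with $\emptyset\ne U'\ne K$. The two tests $V=2^{\pm\xi_u\xi_h}$ have scores $2^{\pm|U\cap U'|}$. So $U$ must both maximize and minimize $|U\cap U'|$ among sets of its size. This is impossible, because
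\[
\min(|U|,|U'|)>\max(0,|U|+|U'|-m).
\]

\emph{Step 2: the sizes of $u$ are kept apart.} For $h\ne u$, let $V$ be the indicator of $\xi_h=\xi_u$. The score is positive exactly when $U$ is a union of baskets of $h$. Since $L$ divides $|U|$, supplier $h$ can achieve this, and so it holds in $\bP$.

Let $K_d$ be the union of the baskets of $u$ of size $d$. Varying the threshold, we find that $K_d$ is a union of baskets of each supplier. Hence $\Phi$ is a product of factors, one for each $K_d$, and these are positive when $F>0$. It follows, using continuity in $F$, that the restriction of $\bP$ to $K_d$ is robustly stable. Its fleets are uniform and $|K_d|\ge2L$. By Section \ref{sec:many}, the number $d$ and the sizes of the other suppliers, once sorted, satisfy (\ref{criterion}).

\medskip
\emph{Step 3: the sizes of the other suppliers are totally ordered by divisibility.} Suppose that two of them, say 1 and 2, have sizes $a<b$ with $a\nmid b$. By Lemma \ref{pair} their packing is Euclidean with $r<a$. By Step 2, both $U$ and its complement are unions of lots.

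Let $V$ be the indicator of the event that $\xi_1=\xi_2$ or $\xi_u=0$. By (\ref{forest}) the score is $2^{-N}$, where $N$ is the number of cells that meet $U$. Supplier $u$ can exchange the $a/r\ge2$ small cells of a lot in $U$ for one large cell outside $U$. This lowers $N$, contradicting Lemma \ref{test}.

\medskip
\emph{Step 4: if $u$ owns a size $d$ and another supplier $h$ has size $b>d$, then $d\mid b$.} Suppose not. Then some basket $A\subseteq K_d$ of $u$ is not contained in a basket of $h$. Let $d'$ be another size owned by $u$, and choose a set $A'\subseteq K_{d'}$ of $d$ commodities inside one basket of $h$.

Now give $u$ the threshold $d$ and the probability $p$, and for small $\varepsilon>0$ take
\[
V=1+\varepsilon(\xi_u-p)(2\xi_h-1).
\]
Write $\xi_u(k)$ for the indicator that $k$ arrives from $u$. For every packing,
\[
Z=1+\varepsilon^2\sum_{\{k,l\}}\E\left[(\xi_u(k)-p)(\xi_u(l)-p)\right]+O(\varepsilon^3),
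\]
where the sum is over pairs of distinct commodities that share a basket of $h$.

Let $u$ exchange $A$ with $A'$. By Step 2 this affects only the pairs within $K_d\cup K_{d'}$. Such a pair contributes $p(1-p)$ if it lies in one basket of $u$ of size $d$. If both its members lie in baskets of $u$ of size $d'$, it contributes $p^2$ when $d'<d$, and $(1-p)^2$ when $d'>d$. Otherwise it contributes $0$.

The exchange strictly increases the number of pairs of the first kind. So the sum increases if we take $p$ close to $0$ when $d'<d$, and close to $1$ when $d'>d$. For small $\varepsilon$ this contradicts Lemma \ref{test}.

\medskip
By Step 3 we can number the other suppliers so that $d_1\mid\cdots\mid d_{n-1}$, and let $u=n$. Suppose that a size $d$ of $u$ fails (A). By Step 2, the only pair among $d,d_1,\dots,d_{n-1}$ that is not ordered by divisibility consists of the two largest. By Step 3 one of them is $d$, and by Step 4 it is the larger. Now (\ref{criterion}) gives (B).
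\end{proof}

\subsection{Proof of Proposition \ref{game}}\label{sec:game}

\begin{proof}
If the fleets are compatible, the packing of Proposition \ref{mixed} maximizes $\Phi$ for each $F=F^h$. The second assertion is what the necessity argument of Section \ref{sec:mixed} proves.
\end{proof}

\section{Remarks}

\subsection{Symmetry}\label{symmetry}

In \cite{DSW} each commodity has its own function $F_k$. In that generality there is no robustly optimal packing once some supplier $h$ has at least two baskets, one of which holds at least two commodities. Indeed, given a packing, choose commodities $k,l$ that he separates. Let $F_k=F_l=\xi_h$, and let all other factors be $1$. By putting $k$ and $l$ together he raises the output from $p_h^2$ to $p_h$.

\subsection{Spare Baskets}\label{spare}

Suppose that supplier $h$ may use any number of baskets, each holding \emph{at most} $d_h$ commodities, where $d_h\mid m$. Then a robustly optimal packing exists if and only if the $d_h$ are totally ordered by divisibility.

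For sufficiency, note that (\ref{average}) remains true with $d_h$ in place of $|B|$. Average out all the suppliers in this way, in increasing order of $d_h$. The resulting bound is attained by full nested baskets.

For necessity, $F=\xi_h$ forces supplier $h$ to use as few baskets as possible, and hence to fill them. If $d_1\le d_2$, take $F=1+\varepsilon\xi_1\xi_2$ and $p_1=p_2=p$. The coefficient of $\varepsilon$ in $\Phi$ is $mp^2$. That of $\varepsilon^2$ is $Np^2+O(p^3)$, where $N$ counts the pairs of commodities kept together by both suppliers. So $N$ must be maximal. Since supplier 2 could copy supplier 1, every basket of 1 must lie in a basket of 2, and thus $d_1\mid d_2$.

\subsection{Few Commodities}

The hypothesis $m\ge2\lcm(a,b)$ in Proposition \ref{two} is used only for necessity and uniqueness, but it cannot be dropped. Let $(a,b)=(3,5)$ and $m=15$. A forest with these margins is connected, so it has seven cells. The three baskets of size $5$ must then be divided as $3+2$, $3+2$ and $3+1+1$, and this determines the packing up to relabeling. By the convexity argument in the proof of Theorem \ref{main}, this packing is robustly optimal. Thus threes and fives admit a robustly optimal packing for $15$ commodities, and for no larger multiple of $15$. We do not classify the fleets that are not ample.

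\subsection{Damaged Baskets and Graph Homomorphisms}

The sufficiency proofs use neither the monotonicity of $F$ nor the fact that a basket has only two states. The same packings are optimal if each basket arrives in one of finitely many conditions, drawn independently from a law that depends on its supplier.

In particular, consider bipartite multigraphs with degrees $a\le b$ on the two sides, and with a given number $m\ge2\lcm(a,b)$ of edges. One of them maximizes the weighted homomorphism count for every non-negative kernel if and only if $r\mid a$.

Theorem \ref{main} also applies to irregular graphs. Let $G$ be a bipartite graph with parts $I,J$ whose edges support a non-negative matrix with row sums $1$ and equal column sums. Write $|I|/|J|=q+\rho$ as before. Taking each $W_j$ to be the adjacency matrix of a graph $\Gamma$ gives
\[
\hom(G,\Gamma)\le\Bigg(\sum_{x\in\Gamma}\Big(\sum_{y\sim x}\deg(y)^q\Big)^{1/\rho}\Bigg)^{\rho|J|}.
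\]
When $1/\rho$ is an integer, the forest of a Euclidean packing gives equality for every $\Gamma$.

\end{document}
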